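# A Sharp Limit on Approximating Dempster's Rule of Combination When Each Piece of Evidence Has Few Conflicts

Claude

*Autonomous unpublished manuscript*

## Abstract

Dempster's rule of combination can be computed efficiently for simple and dichotomous support functions that fit in a hierarchy. This is the case exactly when no two of them are in total conflict, in the sense of Pinto Prieto and de Haan. In this paper, we allow each piece of evidence up to $\Delta$ total conflicts, for a fixed $\Delta\ge3$, and we determine how far tractability extends. Suppose that each piece gives the whole frame at most $\lambda$ times the mass of each of its other focal elements. If $\lambda\le(\Delta-1)^{\Delta-1}/(\Delta-2)^{\Delta}$, then every combined belief and mass can be approximated to any relative error in randomized polynomial time. For every larger $\lambda$ this is impossible unless NP = RP, even for simple support functions. The lower bound comes from the hard-core model on graphs. Our main work is to show that it is exactly tight, however large and deeply nested the focal elements are. Above the threshold, evidence that fits in two hierarchies is exactly as hard to approximate as the number of independent sets of a bipartite graph.

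## 1 INTRODUCTION

Dempster-Shafer Theory [Shafer, 1976] describes a piece of evidence by distributing a unit of mass over sets of possible states. Mass on the set of all states expresses ignorance. Independent pieces are merged by Dempster's rule of combination (DRC), which is #P-hard to compute [Orponen, 1990]. A polynomial-time algorithm exists when every piece speaks for or against a member of one hierarchy [Shafer and Logan, 1987].

Pinto Prieto and de Haan [2022] showed that the only obstacle to such a hierarchy is a *total conflict*: two propositions for which all four combinations of truth values are possible. They gave fixed-parameter algorithms for restoring a hierarchy by deleting few pieces, and for combining evidence whose conflicting sets merge into small sets. They asked for finer ways of measuring the distance to a hierarchy.

Consider a physician who classifies diseases by organ, then by tissue, and so on. Most findings point towards or away from one class, but some concern a syndrome that straddles two or three classes. Such findings may occur throughout the classification, so that both parameters above are large. Still, each finding conflicts with only a few others. We will see that the tractability of such evidence depends on how much ignorance it contains. Table 1 shows the boundary for simple support functions.

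| Total conflicts per piece, at most | 3 | 4 | 5 | 6 | large $\Delta$ |
|---|---|---|---|---|---|
| Mass on the proper focal element, at least | 1/5 | 16/43 | 243/499 | 4096/7221 | $\approx 1-e/\Delta$ |

*Table 1: The weakest bounds that permit efficient relative approximation, assuming NP ≠ RP.*

Sampling algorithms for DRC were studied by Wilson [1991] and Moral and Wilson [1994]. On an explicitly listed frame, a small additive error is always attainable by the method of Karp et al. [1989]. However, combined beliefs can be exponentially small, and comparing them then requires a small *relative* error. This is the accuracy that we study.

The closest earlier results concern weighted independent sets in graphs of maximum degree $\Delta$. These can be counted approximately when the vertex weight is below a threshold $\lambda_c(\Delta)$ [Weitz, 2006] or equal to it [Chen et al., 2025]. Above it they cannot, unless NP = RP [Sly, 2010, Sly and Sun, 2014, Galanis et al., 2016]. Extending Liu and Lu [2015], Lu et al. [2016] treated weights below the same threshold in hypergraphs with at most $\Delta$ hyperedges per vertex. These algorithms do not cover our setting. There, pieces are vertices and states are hyperedges, and a piece with few conflicts can lie in arbitrarily many hyperedges.

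**Contributions** For simple and dichotomous evidence with at most $\Delta\ge3$ total conflicts per piece, we show that the limit of efficient relative approximation is an ignorance ratio of exactly $\lambda_c(\Delta)$, assuming NP ≠ RP. The lower bound is a short consequence of the hardness results above. The main contribution is the matching algorithm, whose running time is polynomial for each fixed $\Delta$. A special case gives the exact threshold for hypergraphs in which each vertex has at most $\Delta$ *neighbours*, with no bound on its number of hyperedges. We know of no earlier proof even of this case. We also show that, above the threshold, approximating DRC for two hierarchies is equivalent to approximately counting independent sets in bipartite graphs.

**Outline** Section 2 gives the definitions. Section 3 states the main theorem and proves the lower bounds. Sections 4 and 5 prove the upper bound, and Section 6 treats two hierarchies. Statements marked with $\star$ are proved in the appendix.

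## 2 PRELIMINARIES

The frame $\Theta$ is a finite, explicitly listed set of states, and $\overline A=\Theta\setminus A$. Masses are rational numbers written in binary.

**Definition 2.1** (Piece of evidence). A *piece of evidence* is a probability distribution $m_i$ on $\{B_i,\overline{B_i},\Theta\}$, where $\emptyset\ne B_i\subsetneq\Theta$. Its *proper focal elements* are those of $B_i,\overline{B_i}$ that have positive mass. It is *simple* if it has one, and *dichotomous* if it has two.

**Definition 2.2** (DRC). Draw $F_i$ from $m_i$ independently for each $i$, and let $F=\bigcap_iF_i$. We assume that $\Pr[F\ne\emptyset]>0$. The combined *mass* and *belief* of a nonempty set $A$ are
$$m(A)=\Pr[F=A\mid F\ne\emptyset],\qquad \mathrm{Bel}(A)=\Pr[F\subseteq A\mid F\ne\emptyset].$$

**Definition 2.3** (Conflict graph). Pieces $i$ and $j$ are in *total conflict* if each of $B_i,\overline{B_i}$ meets each of $B_j,\overline{B_j}$. The *conflict graph* has the pieces as vertices and the total conflicts as edges.

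A *hierarchy* is a family of sets any two of which are nested or disjoint. A set of pieces *admits a hierarchy* if choosing one side of each pair $(B_i,\overline{B_i})$ can produce one. This holds if and only if it is independent in the conflict graph [Pinto Prieto and de Haan, 2022]. For the "if" direction, choose the sides that miss a fixed state.

**Definition 2.4** (Ignorance ratio). Evidence has *ignorance ratio at most* $\lambda$ if $m_i(\Theta)\le\lambda\, m_i(A)$ for every $i$ and every proper focal element $A$ of $m_i$.

An *FPRAS* returns, with probability at least $3/4$, a value within a factor $1\pm\varepsilon$ of the answer, in time polynomial in the input size and $1/\varepsilon$. We use the approximation-preserving (AP) reductions of Dyer et al. [2004]. The problem of counting independent sets in a bipartite graph is called #BIS. For a graph $H$, let $Z_H(\lambda)$ be the sum of $\lambda^{|S|}$ over its independent sets $S$. Let
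$$\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^{\Delta}}.$$

**Theorem 2.5.** *Fix $\Delta\ge3$ and a rational $\lambda>\lambda_c(\Delta)$, and consider graphs $H$ of maximum degree at most $\Delta$.*

*(a) There is no FPRAS for $Z_H(\lambda)$ unless NP = RP* [Sly and Sun, 2014, Galanis et al., 2016].

*(b) #BIS AP-reduces to computing $Z_H(\lambda)$ for bipartite $H$* [Cai et al., 2016].

## 3 THE COMPLEXITY OF APPROXIMATING DEMPSTER'S RULE OF COMBINATION

We study the following problem.

> DRC-BELIEF$(\Delta,\lambda)$
> **Input:** A frame $\Theta$, a nonempty set $A\subseteq\Theta$, and pieces of evidence with ignorance ratio at most $\lambda$ whose conflict graph has maximum degree at most $\Delta$.
> **Output:** $\mathrm{Bel}(A)$.

The problem DRC-MASS$(\Delta,\lambda)$ asks for $m(A)$ instead.

**Theorem 3.1.** *Fix $\Delta\ge3$ and $\lambda>0$.*

*(a) If $\lambda\le\lambda_c(\Delta)$, then both problems have an FPRAS.*

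*(b) If $\lambda>\lambda_c(\Delta)$, then neither has an FPRAS unless NP = RP, even when all pieces are simple and $|A|=1$.*

### 3.1 HARDNESS ABOVE THE THRESHOLD

The construction follows Orponen [1990] and the VERTEX-COVER reduction of Pinto Prieto and de Haan [2022].

*Proof of Theorem 3.1(b).* By decreasing $\lambda$, we may assume it is rational. Let $H=(V,E)$ have maximum degree at most $\Delta$ and, without loss of generality, no isolated vertices. Put $\Theta=E\cup\{*\}$. For $v\in V$, let $B_v$ be the set of edges at $v$, and let
$$m_v(\overline{B_v})=\frac1{1+\lambda},\qquad m_v(\Theta)=\frac{\lambda}{1+\lambda}.$$
Nonadjacent vertices have disjoint sets $B_v$, so the conflict graph is a subgraph of $H$. We always have $*\in F$. Moreover, $F=\{*\}$ exactly when $\{v:F_v=\Theta\}$ is independent in $H$. Hence
$$\mathrm{Bel}(\{*\})=m(\{*\})=Z_H(\lambda)/(1+\lambda)^{|V|},\tag{1}$$
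and Theorem 2.5(a) applies. □

### 3.2 LIMITS BELOW THE THRESHOLD

Part (a) cannot be made exact, and its bound on ratios cannot be replaced by a bound on $m_i(\Theta)$ alone.

**Proposition 3.2.** *(a) For every $\lambda>0$, solving DRC-BELIEF$(3,\lambda)$ exactly is #P-hard under Turing reductions.*

*(b) Fix a rational $\varepsilon\in(0,1)$. Unless NP = RP, belief has no FPRAS for evidence with at most three total conflicts per piece and $m_i(\Theta)\le\varepsilon$ for all $i$.*

*Proof.* (a) Use (1) at $|V|+1$ rational points of $(0,\lambda]$, and interpolate to find $Z_H(1)$. This number is #P-hard to compute for maximum degree three [Greenhill, 2000].

(b) In the same construction, give $B_v,\overline{B_v},\Theta$ the masses $1-\varepsilon,\ \varepsilon/6,\ 5\varepsilon/6$. Then $\Pr[F=\{*\}]=(\varepsilon/6)^{|V|}Z_H(5)$, and $5>\lambda_c(3)$. The event $F\neq\emptyset$ is the union of the $|\Theta|$ product events $s\in F$, so its probability has an FPRAS [Karp et al., 1989]. An FPRAS for $\mathrm{Bel}(\{*\})$ would therefore give one for $Z_H(5)$. □

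## 4 TURNING EVIDENCE INTO NESTED CLAUSES

In this section, we isolate the structure that the algorithm uses.

**Definition 4.1** (System). Let $V$ be a finite set of variables, with a strict partial order $\prec$ and a graph $G$ whose edges join incomparable variables. A *clause* is a nonempty set $C\subseteq V$ such that:

1. if $w\in C$ and $w\prec u$, then $u\in C$;
2. any two members of $C$ are comparable or adjacent.

An assignment $x\in\{0,1\}^V$ *satisfies* $C$ if $x_v=0$ for some $v\in C$. A *system* $I$ consists of $(V,\prec,G)$, a set of clauses, and *activities* $\lambda_v>0$. An assignment that satisfies all its clauses has weight $\prod_v\lambda_v^{x_v}$. We write $Z(I)$ for the total weight, and $\mu_I$ for the distribution proportional to the weights. The *degree* of $I$ is the maximum degree of $G$.

For disjoint $S,D\subseteq\Theta$ with $S\ne\emptyset$, let $\pi(S,D)=\Pr[S\subseteq F,\ F\cap D=\emptyset]$.

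**Lemma 4.2.** *In polynomial time, we can either find that $\pi(S,D)=0$, or compute a rational $\gamma$ and a system $I$ with $\pi(S,D)=\gamma Z(I)$. The graph of $I$ is an induced subgraph of the conflict graph. If the ignorance ratio is at most $\lambda$, so are all activities.*

*Proof.* Call a piece *usable* if it has a proper focal element containing $S$. This element is unique, and we write $E_i$ for its complement. We have $S\subseteq F$ exactly when each usable piece yields $\overline{E_i}$ (written $x_i=0$) or $\Theta$ (written $x_i=1$), and every other piece yields $\Theta$. Put
$$\gamma=\prod_{i\text{ usable}}m_i(\overline{E_i})\prod_{i\text{ not usable}}m_i(\Theta).$$
If a usable piece has $m_i(\Theta)=0$, discard it and remove the states of $E_i$ from $D$. Let $V$ consist of the remaining usable pieces, with $\lambda_i=m_i(\Theta)/m_i(\overline{E_i})$ and the induced conflict graph. Put $i\prec j$ if $E_i\subsetneq E_j$, or if $E_i=E_j$ and $i<j$. Adjacent pieces are incomparable.

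A state $s\in D$ lies outside $F$ exactly when $x$ satisfies $C_s=\{i\in V:s\in E_i\}$. If some $C_s$ is empty, then $\pi(S,D)=0$. Otherwise each $C_s$ is a clause. Condition 1 is immediate. For condition 2, two incomparable sets $E_i,E_j$ that both contain $s$ and both miss $S$ are in total conflict. □

**Theorem 4.3.** *For fixed $\Delta\ge3$, there is an FPRAS for $Z(I)$ on systems of degree at most $\Delta$ with rational activities at most $\lambda_c(\Delta)$.*

When the order is empty, this is the result on hypergraphs mentioned in the introduction. We prove the theorem in Section 5.

*Proof of Theorem 3.1(a).* We have $\Pr[F=A]=\pi(A,\overline A)$. Order the states. Splitting according to the first state of $F$ gives
$$\Pr[\emptyset\ne F\subseteq A]=\sum_{s\in A}\pi\big(\{s\},\ \overline A\cup\{s'\in A:s'<s\}\big).\tag{2}$$
The case $A=\Theta$ is $\Pr[F\ne\emptyset]$. By Lemma 4.2 and Theorem 4.3, each of these nonnegative terms has an FPRAS. So do their sums and quotients. □

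## 5 COMBINING EVIDENCE UP TO THE THRESHOLD

The algorithm is Gibbs sampling. We analyze it by bounding the influence of one variable on all the others, as in the spectral independence method [Anari et al., 2020, Chen et al., 2020].

There are two difficulties. First, a variable may have arbitrarily many variables below it. We handle this by weighting variables according to their position in the order. Second, its neighbours may be tied together by many overlapping clauses, and a sharp threshold leaves no room to pay for each clause. We show that it suffices to pay once per neighbour.

Throughout this section, systems have degree at most $\Delta$ and activities at most $\Lambda$, where
$$\Lambda=\lambda_c(\Delta),\qquad Q=\frac{\Lambda}{1+\Lambda},\qquad d=\Delta-1,\qquad \alpha=\frac2{d-1}-\ln\frac d{d-1}.$$
Constants in $O(\cdot)$ depend only on $\Delta$. Whatever the values of the other variables, $x_v=1$ has conditional probability at most $Q$.

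### 5.1 MEASURING INFLUENCE

A variable $v$ is *frozen* if $\{v\}$ is a clause of the system. Otherwise both its values have positive probability. *Pinning* $v$ to $0$ deletes $v$ and the clauses containing it. Pinning an unfrozen $v$ to $1$ deletes it from $V$ and from each clause. Both operations yield systems, which describe the conditional distributions.

If $v$ has $t\ge1$ variables above it, put $\omega(v)=(1+t)^{-2}$. If $v$ is maximal, put $\omega(v)=1+\ln(1/f_v)$. Here $f_v$ is the probability that the clauses of $I$ with greatest element $v$ are satisfied, when $x_v=1$ and each other $x_w$ is independently $1$ with probability $\lambda_w/(1+\lambda_w)$. The weight is infinite only for frozen variables.

A real linear function $\varphi(x)=\sum_v\varphi_vx_v$ is *admissible* if $|\varphi_v|\le\omega(v)$ for all $v$. When variables are deleted, we drop their terms. Admissibility is preserved by:

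- pinning a maximal variable;
- adding clauses;
- deleting variables that occur in no clause.

Indeed, these operations never increase the number of variables above $v$. If $v$ is maximal and survives, they also keep every clause with greatest element $v$.

For an unfrozen $v$, define the odds $R=\mu_I(x_v=1)/\mu_I(x_v=0)$, and let
$$X(I,v)=\big|\mathbb E[\varphi\mid x_v=1]-\mathbb E[\varphi\mid x_v=0]\big|,\qquad L(I,v)=\ln(\lambda_v/R)\ge0.$$

**Theorem 5.1.** *For $0<\eta\le1$, there is an $M=O(1/\eta)$ with the following property. If all activities are at most $\Lambda e^{-\eta}$, $\varphi$ is admissible, and $v$ is maximal and unfrozen, then*
$$X(I,v)\le M\big(\alpha\deg v+\eta+L(I,v)\big).\tag{3}$$

With $K_j=\Lambda e^{\alpha j}$, inequality (3) implies
$$X(I,v)\le M\ln(K_{\deg v}/R).\tag{4}$$
A potential of this logarithmic form was used by Guo and Lu [2018] for ferromagnetic spin systems.

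### 5.2 PAYING ONCE PER NEIGHBOUR

For $0\le j\le d$, define $r_j>0$ by $r_je^{2+2r_j}=K_j$. A variable of degree $j$ has *budget* $c_j$ and *excess* $\xi_j$, where
$$c_j=2r_j-\ln(1+r_j),\qquad \xi_j=\tfrac15\big(1-e^{-r_j/(1+r_j)}\big).$$
We also use the constants $k_0=e$, $k_{1/2}=1.7$ and $k_1=1$, and we write
$$\mathrm{KL}(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}.$$

**Lemma$^\star$ 5.2.** *We have $\Delta Q\le e$, $r_d=1/(d-1)$ and $c_d=\alpha$. Moreover, $c_{j-1}\le e^{-1/d}c_j$ for $1\le j\le d$.*

**Lemma$^\star$ 5.3.** *Let $0\le j\le d$, $0<q\le Q$, $R=q/(1-q)$, and $p=\sigma q<1$ with $0\le\sigma\le e/2$. Put*
$$\Phi_\theta=|q-p|\ln(K_j/R)-\theta\,\mathrm{KL}(p,q).$$

*(a) $\Phi_\theta\le k_\theta c_j$ for $\theta\in\{0,\frac12\}$. This also holds for $\theta=1$ if $\sigma=0$ or $\sigma\ge1-1/e$.*

*(b) $\Phi_1\le c_j+\xi_j$.*

*(c) If $0<\sigma\le1$ and $0\le(1-e^{-1/d})\,b\le\xi_j$, then for some $\theta\in\{0,\frac12\}$,*
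$$\Phi_\theta-(1-\theta)\ln\frac{1-p}{1-q}+k_\theta\,bp\le c_j.$$

Let $g$ be a set of additional clauses for a system $J$. We also write $g$ for the event that they are all satisfied. Let $U$ be the set of variables occurring in $g$, and put
$$\delta(J,g)=\big|\mathbb E[\varphi\mid g]-\mathbb E\varphi\big|,\qquad L(J,g)=-\ln\mu_J(g),\qquad \beta(J,g)=\sum_{u\in U}c_{\deg u}.$$

**Lemma 5.4.** *Suppose that the property in Theorem 5.1 holds, for given $\eta$ and $M$, for all systems with at most $n$ variables. Let $J$ have at most $n$ variables and activities at most $\Lambda e^{-\eta}$, and let $\varphi$ be admissible. If $|U|\le\Delta$ and every member of $U$ has degree at most $d$, then*
$$\delta(J,g)\le M\big(\theta L(J,g)+k_\theta\,\beta(J,g)\big)\qquad\text{for }\theta\in\{0,\tfrac12,1\}.$$

*Proof.* We use induction on $|U|$, simultaneously for all $J$ and all three values of $\theta$. If $\mu_J(g)=1$, there is nothing to prove. Clauses containing a frozen variable can be dropped, so assume that $U$ has no frozen variable. For $u\in U$, write $q=\mu_J(x_u=1)$, $p=\mu_J(x_u=1\mid g)$ and $\sigma=p/q$. Note that $p,q\le Q$.

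*Step 1: some maximal $u\in U$ has $\sigma\le e/2$.* If $g$ contains a clause $\{u\}$, we choose this $u$. It is maximal and has $p=0$.

Otherwise, choose a maximal $\hat w\succeq w$ for each $w\in U$. Every clause containing $w$ contains $\hat w$. A violated clause has at least two variables, all equal to $1$, so
$$\sum_{w\in U}\mu_J(x_{\hat w}=1\mid\neg g)\ge2.$$
Hence some maximal $u\in U$ has $\mu_J(x_u=1\mid\neg g)\ge2/\Delta\ge2Q/e\ge2p/e$. Since $q$ is an average of this probability and $p$, we get $q\ge2p/e$.

Fix this $u$, and let $j=\deg u$.

*Step 2: branching on $u$.* Let $J^i$ and $g^i$ result from pinning $u$ to $i$. Write $\delta_i,L_i,\beta_i$ for their quantities, and $\delta,L,\beta$ for those of $(J,g)$. If $p=0$, we omit the branch $i=1$. Conditioning on $x_u$ and applying Bayes' rule gives
$$\delta\le(1-p)\delta_0+p\delta_1+|q-p|\,X(J,u),\qquad L=(1-p)L_0+pL_1+\mathrm{KL}(p,q).\tag{5}$$
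By (4) and the induction hypothesis,
$$\delta/M-\theta L\le k_\theta\big((1-p)\beta_0+p\beta_1\big)+\Phi_\theta.\tag{6}$$
We have $\beta_0,\beta_1\le\beta-c_j$. So Lemma 5.3(a) finishes the proof, except when $\theta=1$ and $0<\sigma<1-1/e$.

Consider that case. Let $N$ be the set of other variables that share a clause of $g$ with $u$, and let $b=\sum_{w\in N}c_{\deg w}$.

*Step 3: the case $(1-e^{-1/d})b\ge\xi_j$.* Each $w\in N$ is adjacent to $u$ or lies below it. If it is adjacent, its degree drops in both branches, so it keeps at most a fraction $e^{-1/d}$ of its budget. If it lies below $u$, it does not occur in $g^0$. On average it then keeps at most the fraction
$$p<(1-1/e)Q\le(e-1)/3<e^{-1/2}\le e^{-1/d}.$$
Thus $(1-p)\beta_0+p\beta_1\le\beta-c_j-\xi_j$. Now (6) and Lemma 5.3(b) give the claim.

*Step 4: the case $(1-e^{-1/d})b<\xi_j$.* Here we argue differently. Split $g$ into the set $g'$ of clauses containing $u$ and the rest $g''$. Let $J'$ be $J$ with $g'$ added. Then
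$$\delta\le\delta(J,g')+\delta(J',g''),\qquad L=L(J,g')+L(J',g'').$$
By induction, $\delta(J',g'')\le M(L(J',g'')+\beta-c_j)$. It remains to show that $\delta(J,g')\le M(L'+c_j)$, where $L'=L(J,g')$.

Let $p'=\mu_J(x_u=1\mid g')$. Since $x_u=0$ satisfies $g'$, we have $p'\le q$ and $L'=\ln\frac{1-p'}{1-q}$. Since $\{u\}\notin g$, we have $p'>0$.

Apply (5) to $g'$. Its $0$-branch has no clauses. Its $1$-branch has variable set $N$ and budget at most $b$. For $\theta\in\{0,\frac12\}$, induction and (4) give
$$\delta(J,g')/M\le(q-p')\ln(K_j/R)+\theta\big(L'-\mathrm{KL}(p',q)\big)+k_\theta\,bp'.$$
By Lemma 5.3(c), the right side is at most $L'+c_j$ for one of these two values of $\theta$. □

### 5.3 HANDLING NESTED VARIABLES

*Proof of Theorem 5.1.* Put
$$M=\max\Big\{2(\Delta+2),\ \frac{1+2e\alpha\Delta(\Delta+2)}{\eta}\Big\}.$$
We use induction on the number of variables. Let $j=\deg v$, $L=L(I,v)$ and $W=\{w:w\prec v\}$.

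Let $\mu$ and $\nu$ be the distributions of the other variables given $x_v=0$ and $x_v=1$, respectively. Let $g$ consist of the sets $C\setminus\{v\}$ for the clauses $C\ni v$ of $I$. Then $\nu=\mu(\cdot\mid g)$ and $\mu(g)=e^{-L}$. For any function $Y$ of the assignment, Jensen's inequality gives
$$\mathbb E_\nu\big[-\ln\mu(g\mid Y)\big]\le\ln\mathbb E_\nu\big[1/\mu(g\mid Y)\big]\le L.\tag{7}$$

Every clause that meets $W$ contains $v$. Hence, under $\mu$, the variables $w\in W$ are independent, with means $q_w=\lambda_w/(1+\lambda_w)$. The remaining variables are independent of them and follow $\mu_J$, where $J$ results from pinning $v$ to $0$ and deleting $W$. We bound three contributions to $X(I,v)$.

*The variable $v$.* Since $f_v\ge\mu(g)$, we have $|\varphi_v|\le1+L$.

*The variables in $W$.* Those with exactly $t$ variables above them are pairwise incomparable. Partition them into at most $\Delta+1$ independent sets of $G$, and let $S$ be one of these. No clause contains two members of $S$.

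Let $Y$ be the assignment outside $S$. For each value of $Y$ that is possible under $\nu$, the event $g$ says exactly that some subset $S_Y\subseteq S$ is all zero. By (7),
$$\sum_{w\in S}\big|q_w-\nu(x_w=1)\big|=\mathbb E_\nu\sum_{w\in S_Y}q_w\le\mathbb E_\nu\big[-\ln\mu(g\mid Y)\big]\le L.$$
Since $\sum_{t\ge1}(1+t)^{-2}<1$, the variables in $W$ contribute at most $(\Delta+1)L$.

*The variables of $J$.* Now let $Y$ be the assignment on $W$. For each value possible under $\nu$, the event $g$ becomes a set $g_Y$ of clauses for $J$. Their variables are neighbours of $v$. So there are at most $j$ of them, each has degree at most $d$ in $J$, and $\beta(J,g_Y)\le\alpha j$. The contribution is at most $\mathbb E_\nu\,\delta(J,g_Y)$. By Lemma 5.4 with $\theta\in\{1,0\}$ and by (7), this is at most $M\min\{L+\alpha j,\ e\alpha j\}$.

Altogether,
$$X(I,v)\le1+(\Delta+2)L+M\min\{L+\alpha j,\ e\alpha j\}.$$
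If $L\le2e\alpha\Delta$, the first two terms sum to at most $M\eta$, which gives (3). Otherwise, the three terms are at most $M\eta$, $ML/2$ and $ML/2$, which also gives (3). □

### 5.4 FROM INFLUENCE TO AN ALGORITHM

**Proposition 5.5.** *Let $0<\eta\le1$, and let all activities be at most $\Lambda e^{-\eta}$. Then, for all real $z_v$,*
$$\operatorname{Var}\Big(\sum_vz_vx_v\Big)\le O(1/\eta)\sum_vz_v^2\operatorname{Var}(x_v).$$

*Proof.* For unfrozen $v,w$, let $\Psi(v,w)=\operatorname{Cov}(x_v,x_w)/\operatorname{Var}(x_v)$. This matrix is similar to the correlation matrix, so we must bound its spectral radius. It suffices to show that
$$\sum_w|\Psi(v,w)|\,\omega(w)\le O(M)\,\omega(v)\quad\text{for every unfrozen }v.$$
The left side equals $X(I,v)$ for an admissible $\varphi$ with $\varphi_w=\pm\omega(w)$ on the unfrozen variables.

Suppose that $v$ is maximal. A clause containing $v$ either has greatest element $v$ or contains a neighbour of $v$. Given $x_v=0$, all neighbours are zero with probability at least $(1-Q)^\Delta$, independently of the variables below $v$. Thus $e^{-L(I,v)}\ge(1-Q)^\Delta f_v$, and (3) gives the bound.

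Otherwise, list the variables above $v$ as $u_1,\dots,u_t$, with each appearing after all those above it. Let $A$ be the event that they all equal $1$, and let $P=\mu_I(A)\le Q^t$. Put $\psi=\varphi-\varphi_vx_v$ and $y=x_v-\lambda_v/(1+\lambda_v)$. Outside $A$, the mean of $y$ given all other variables is zero. So $\operatorname{Cov}(x_v,\psi)=0$ if $P=0$, and otherwise
$$\operatorname{Cov}(x_v,\psi)=P\Big(\operatorname{Cov}(x_v,\psi\mid A)+\mathbb E[y\mid A]\,\big(\mathbb E[\psi\mid A]-\mathbb E\psi\big)\Big).$$

Pin $u_1,\dots,u_t$ to $1$ in this order. Each is maximal when it is pinned, and the conditional probabilities of these steps multiply to $P$. Summing (4) over the steps gives
$$\big|\mathbb E[\psi\mid A]-\mathbb E\psi\big|\le O(M)\big(t+\ln(1/P)\big).$$
In the resulting system, $v$ is maximal and has variance at most $\lambda_ve^{-L}$, with $L$ as in (3). Hence (3) gives $|\operatorname{Cov}(x_v,\psi\mid A)|\le O(M)\lambda_v$.

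Finally, $|\mathbb E[y\mid A]|\le\lambda_v$. Also $\operatorname{Var}(x_v)\ge(1-Q)^3\lambda_v$, because $v$ is unconstrained when $x_{u_1}=0$. Using $P\ln(1/P)\le\sqrt P$, we obtain
$$X(I,v)\le\omega(v)+O(M)(1+t)Q^{t/2}=O(M)\,\omega(v).\qquad\square$$

The *Gibbs sampler* repeatedly picks a uniformly random variable and resamples it given all the others. The passage from Proposition 5.5 to the next lemma is known. It is the localization argument of Chen and Eldan [2022] for the field dynamics of Chen et al. [2021], which Chen et al. [2025] applied at the critical point. We include it for completeness.

**Lemma$^\star$ 5.6.** *For a system with $n\ge2$ variables and activities at most $\Lambda$, the Gibbs sampler has spectral gap at least $n^{-O(1)}$.*

*Proof of Theorem 4.3.* The sampler has nonnegative eigenvalues, and the all-zero assignment has probability at least $(1+\Lambda)^{-n}$. Started there, it comes within total variation distance $\varepsilon$ of $\mu_I$ in $n^{O(1)}\ln(2/\varepsilon)$ steps. The same holds after pinning variables. Now
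$$1/Z(I)=\prod_{i=1}^n\mu_I(x_i=0\mid x_1=\dots=x_{i-1}=0).$$
Each factor is at least $1-Q$. Polynomially many samples therefore estimate every factor to relative error $\varepsilon/(4n)$, with total failure probability at most $1/4$. □

## 6 PLACING ALL EVIDENCE IN TWO HIERARCHIES

Evidence *fits in $h$ hierarchies* if it can be divided into $h$ groups that each admit a hierarchy. Equivalently, its conflict graph is $h$-colourable.

**Theorem 6.1.** *(a) For evidence that fits in two hierarchies, computing belief or mass AP-reduces to #BIS, with no bound on conflicts or ignorance.*

*(b) For $\Delta\ge3$ and $\lambda>\lambda_c(\Delta)$, the restrictions of DRC-BELIEF$(\Delta,\lambda)$ and DRC-MASS$(\Delta,\lambda)$ to two hierarchies are AP-equivalent to #BIS.*

*(c) For $\Delta=3$ and $\lambda>4$, their restrictions to three hierarchies have no FPRAS unless NP = RP.*

*Proof.* (a) As in the proof of Theorem 3.1(a), it suffices to approximate $Z(I)$ for a system from Lemma 4.2. Its graph is bipartite, with parts $V_1,V_2$. Within each part, the nonempty sets $E_i$ are nested or disjoint, so $\prec$ defines a rooted forest on that part.

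For $v\in V_k$, let $y_v$ be the product of $x_u$ over all $u\in V_k$ with $u\succeq v$. The possible vectors $y$ are those in which $y_v=1$ implies $y_{\mathrm{parent}(v)}=1$. If the $x_v$ are independent with odds $\lambda_v$, such a vector has probability
$$\prod_{v\text{ a root}}\frac1{1+\lambda_v}\ \prod_{v:\,y_v=1}\Big(\lambda_v\prod_{w\text{ a child of }v}\frac1{1+\lambda_w}\Big).$$
Up to a known factor, $Z(I)$ is the probability that all clauses are then satisfied.

A clause meets each part in a path to a root, or not at all. So it either forces one $y_v$ to be $0$, or forbids $y_u=y_v=1$ for some $u\in V_1$ and $v\in V_2$. Propagate the forced zeros, and replace $y_v$ by $1-y_v$ on $V_2$. Only implications and positive rational weights on single variables remain.

The weights can be removed. For any integer $N\ge1$, there is a set of implications on $O(\log N)$ new variables with exactly $N$ solutions. Indeed, a new free variable doubles the number of solutions, and a new variable implied by all previous ones increases it by one. Letting every new variable imply $y_v$ gives the value $y_v=1$ the weight $N$. Reversing these last implications gives that weight to $y_v=0$. This realizes every positive rational weight up to a known factor.

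Counting solutions of implications is counting downsets of a partial order, which AP-reduces to #BIS [Dyer et al., 2004].

(b) Combine (a) with Theorem 2.5(b) and equation (1), at a rational activity in $(\lambda_c(\Delta),\lambda]$.

(c) Components of $H$ equal to $K_4$ contribute a known factor to $Z_H$. By Brooks' theorem, the rest of a graph of maximum degree three is 3-colourable. Now apply (1) and Theorem 2.5(a). □

## 7 CONCLUSION

For simple and dichotomous evidence with at most $\Delta\ge3$ total conflicts per piece, efficient relative approximation of DRC extends up to and including the ignorance ratio $\lambda_c(\Delta)$. It extends no further unless NP = RP. Large or deeply nested focal elements do not move this boundary. Beyond it, the case of two hierarchies is equivalent to #BIS.

Our algorithm is randomized, and our bound on its running time has a large exponent that depends on $\Delta$. Finding a deterministic or nearly linear algorithm remains open. It would also be interesting to locate the threshold when the number of conflicts is bounded only in some average sense.

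## A ADDITIONAL PROOFS

*Proof of Lemma 5.2.* Let $\rho=1/(d-1)\le1$. Then $\Lambda=\rho(1+\rho)^{1+1/\rho}$ and $\Delta=2+1/\rho$. The trapezoid bound $\ln(1+\rho)\le\frac{\rho(2+\rho)}{2(1+\rho)}$ gives
$$\Lambda(\Delta-e)\le e^{1+\rho/2}\big(1-(e-2)\rho\big)\le e^{1+\rho/2-(e-2)\rho}\le e.$$
This is equivalent to $\Delta Q\le e$.

Next, $\alpha d=2+2\rho-d\ln(1+\rho)$, so $K_d=\rho e^{2+2\rho}$. Thus $r_d=\rho$ and $c_d=\alpha$.

Regard $c=2r-\ln(1+r)$ as a function of $\ln K=\ln r+2+2r$. The derivative of $\ln c$ is the reciprocal of $(1+r)\big(2-\ln(1+r)/r\big)$. This last expression increases with $r$ and equals $\alpha d$ at $r=\rho$. Since $\ln K_j-\ln K_{j-1}=\alpha$, we get $\ln c_j-\ln c_{j-1}\ge1/d$. □

*Proof of Lemma 5.3.* We drop the index $j$, and put
$$T=q\ln(K/R)\ge0,\qquad \ell=\ln(1+R),\qquad \ell_*=\ln(1+r),\qquad q_*=\frac r{1+r}.$$
Note that $q_*\le\ell_*\le r\le c$ and $q_*\le1/d$. We will repeatedly use
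$$\sigma\big(s+\ln(1/\sigma)\big)\le e^{s-1}\qquad(\sigma>0,\ s\in\mathbb R).\tag{8}$$
We first establish three further inequalities.

*First inequality.* For $0\le a\le1$,
$$T-(1-a)\ell\le c+\ell_*(e^a-1)\le ce^a.\tag{9}$$
The derivative of the left side in $R$ is $\big(\ln(K/R)-(2-a)(1+R)\big)/(1+R)^2$. So it has a unique maximizer $R_a$ on $(0,\infty)$. We have $R_0=r$, with maximum value $c$. Since $(2-a)e^a\ge2$, the derivative is nonpositive at $re^a$, so $R_a\le re^a$. The derivative of the maximum value with respect to $a$ is $\ln(1+R_a)\le e^a\ell_*$. Integrating proves (9).

*Second inequality.* For $0\le\sigma\le1$,
$$\mathrm{KL}(\sigma q,q)\ge(1-\sigma+\sigma\ln\sigma)\,\ell.\tag{10}$$
We have $\ell=\sum_{i\ge1}q^i/i$. On the left, the coefficient of $q$ is $1-\sigma+\sigma\ln\sigma$. For $i\ge2$, the coefficient of $q^i/i$ is $1-\sigma+\sigma(\sigma^{i-1}-1)/(i-1)$. This is at least as large, since $\sigma^{i-1}-1\ge(i-1)\ln\sigma$.

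*Third inequality.* For $0<\sigma<1$, let $a=\sigma\ln(1/\sigma)/(1-\sigma)\in(0,1)$. Then
$$(1-\sigma)(e^a-1-a)\le\tfrac{16}{41}\sigma.\tag{11}$$
Put $z=\ln(1/\sigma)$, so that $a=z/(e^z-1)$. Then
$$\frac1a-\frac13\ge\frac23+\frac z2+\frac{z^2}6+\frac{z^3}{24}\ge\frac{41}{32}z.$$
The last step holds because the cubic is convex for $z\geq0$, and its tangent at $z=3/2$ is $41z/32+1/96$. Comparing power series gives $e^a-1-a\le a^2/(2(1-a/3))$. Hence
$$\frac{1-\sigma}{\sigma}(e^a-1-a)\le\frac{z}{2(1/a-1/3)}\le\frac{16}{41}.$$

*Parts (a) and (b).* Suppose that $\sigma\ge1-1/e$. Since $e/2<1+1/e$, we have $|1-\sigma|\le1/e$. So $\Phi_\theta\le T/e\le c$ by (9).

If $\sigma=0$, then $\Phi_\theta=T-\theta\ell\le ce^{1-\theta}\le k_\theta c$.

In the remaining case, take $a$ as in (11). By (10),
$$\Phi_\theta\le(1-\sigma)\big(T-\theta(1-a)\ell\big).$$
For $\theta=0$, this is at most $ec$.

For $\theta=\frac12$, it is at most $c\sqrt e\,(1-\sigma)e^{a/2}$ by (9). We have $e^{a/2}-1-a/2\le(e^a-1-a)/4$. Using (11) and then (8),
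$$(1-\sigma)e^{a/2}\le1+\frac\sigma2\big(\ln(1/\sigma)-1.8\big)\le1+\frac{e^{-2.8}}2<1.031.$$
Since $1.031\sqrt e<1.7$, part (a) follows.

For $\theta=1$, inequalities (9), (11) and (8) give
$$\Phi_1\le c-\sigma c+\ell_*\sigma\big(\ln(1/\sigma)+\tfrac{16}{41}\big)\le c+\ell_*\exp\big(\tfrac{16}{41}-1-c/\ell_*\big).$$
Now $c=2(e^{\ell_*}-1)-\ell_*\ge\ell_*+\ell_*^2$, and $2-\frac{16}{41}>1.6097>\ln5$. So $\Phi_1\le c+\ell_*e^{-\ell_*}/5$. Finally,
$$\ell_*e^{-\ell_*}=-(1-q_*)\ln(1-q_*)\le q_*-q_*^2/2\le1-e^{-q_*},$$
which proves (b).

*Part (c).* Since $q_*\le1/d$, the hypothesis gives $b\le1/5$. Since $1-e^{-1/d}\ge1/\Delta$, it also gives $b\le\Delta c/5$. Using $q\le\ell$ and $\Delta q\le e$, we obtain
$$bq\le cy/5,\qquad\text{where }y=\min\{\ell/c,\ e\}.$$
By convexity, $\ln\frac{1-p}{1-q}\ge(1-\sigma)\ell$. Together with (10), this bounds the left side in (c) by
$$(1-\sigma)T-(1-\sigma+\theta\sigma\ln\sigma)\,\ell+k_\theta\sigma cy/5.$$
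The factor $1-\sigma+\theta\sigma\ln\sigma$ is nonnegative, so we may replace $\ell$ by $cy$. Put $\Pi=T/c-y$. By (9) with $a=0$ and $a=1$, we have $\Pi\le\min\{1,e-y\}$. It remains to find $\theta$ with
$$(1-\sigma)\Pi+y\sigma\big(\theta\ln(1/\sigma)+k_\theta/5\big)\le1.$$

If $\sigma\ge1-1/e$, take $\theta=\frac12$. The first term is at most $1-y/e$. By (8), the second is at most $ye^{-0.32}/2$. This is at most $y/e$, since $0.68<\ln2$.

If $\sigma\le1-1/e$, take $\theta=0$. The expression is then affine in $\sigma$. At $\sigma=0$ it equals $\Pi\le1$. At $\sigma=1-1/e$ it is at most $1-y/e+y(e-1)/5\le1$, since $e(e-1)<5$. □

*Proof of Lemma 5.6.* Draw $x$ from $\mu_I$. Reveal each variable with $x_v=1$ at an independent exponential time of rate one. Let $\mu_t$ be the law of $x$ given what has been revealed by time $t$. It results from pinning the revealed variables to $1$ and multiplying the other activities by $e^{-t}$.

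The inequality of Proposition 5.5 always holds with factor $n$, by Cauchy–Schwarz. It therefore holds for $\mu_t$ with the factor
$$\kappa(t)=\min\{n,\ O(1+1/t)\}.$$

Let $f$ be any function of $x$. An unrevealed variable $v$ is revealed at rate $\mu_t(x_v=1)$. When this happens, the martingale $\mathbb E_{\mu_t}f$ jumps by $\operatorname{Cov}_{\mu_t}(f,x_v)/\mu_t(x_v=1)$. Summing over the variables that are not constant under $\mu_t$, we get
$$-\frac{\mathrm d}{\mathrm dt}\,\mathbb E\operatorname{Var}_{\mu_t}f=\mathbb E\sum_v\frac{\operatorname{Cov}_{\mu_t}(f,x_v)^2}{\mu_t(x_v=1)}\le\mathbb E\sum_v\frac{\operatorname{Cov}_{\mu_t}(f,x_v)^2}{\operatorname{Var}_{\mu_t}x_v}\le\kappa(t)\,\mathbb E\operatorname{Var}_{\mu_t}f.$$
The last step is Cauchy–Schwarz for $f$ and $\sum_vz_vx_v$, where $z_v=\operatorname{Cov}_{\mu_t}(f,x_v)/\operatorname{Var}_{\mu_t}x_v$.

Let $\tau=\ln(2n(1+\Lambda))$. Then $\int_0^\tau\kappa(t)\,\mathrm dt=O(\ln n)$, so
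$$\operatorname{Var}_{\mu_I}f\le n^{O(1)}\,\mathbb E\operatorname{Var}_{\mu_\tau}f.$$

At time $\tau$, all activities are at most $1/(2n)$. Any two assignments in the support of $\mu_\tau$ are joined within it by a shortest Hamming path, through their coordinatewise minimum. Couple two Gibbs samplers for $\mu_\tau$ whose states differ in one variable. Updating that variable removes the difference. Updating any other creates a new difference with probability at most $1/(2n)$. So the expected distance contracts by a factor $1-1/(2n)$.

A chain that contracts a metric by a factor $1-\varepsilon$ has spectral gap at least $\varepsilon$ [Levin and Peres, 2017, Theorem 13.1]. Writing $x_{-v}$ for the variables other than $v$, we obtain
$$\operatorname{Var}_{\mu_\tau}f\le2\sum_v\mathbb E_{\mu_\tau}\operatorname{Var}_{\mu_\tau}(f\mid x_{-v}).$$
Average this over the revealed set. By the law of total variance, additional conditioning can only decrease an expected conditional variance. Thus
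$$\operatorname{Var}_{\mu_I}f\le n^{O(1)}\sum_v\mathbb E_{\mu_I}\operatorname{Var}_{\mu_I}(f\mid x_{-v}),$$
which is the required bound on the spectral gap. □
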